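# The limits of converting mean regression into linear regression for variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorrelated forward (DF) regression screens variables in a mean regression model by transforming the response and applying least squares. We determine how far this conversion can be taken for the logarithmic link. We assume well-conditioned Gaussian predictors, $\log p\sim n^\alpha$ with $0<\alpha<1$, and a conditional variance at most quadratic in the mean. There are $n^{o(1)}$ active coefficients, each of size at least $n^{-\kappa}$, and the linear predictor has variance at most $\varrho\log n$. We find an explicit exponent $\kappa^*$ that decreases with $\varrho$ and vanishes for $\varrho\ge2(1-\alpha)$. If $\kappa>\kappa^*$, no procedure that uses the predictors only through their first two moments at each response value can screen uniformly with $p^{1-\nu}$ variables, for any fixed $\nu>0$. This covers DF under every response transformation. The hard example is a count model with two active variables and a known variance function. If $\kappa<\kappa^*$, DF succeeds once the response is winsorized. A convex program outside this class recovers the support whenever $\kappa<(1-\alpha)/2$, for every $\varrho$. We also show that the existing path-length bound for DF can fail under its own conditions when the response is log-transformed.

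## 1 Introduction

### 1.1 Problem formulation

Many regression analyses specify the conditional mean and perhaps the conditional variance, but no likelihood. Jiang, Ma and Wang (2024), henceforth JMW, proposed a screening method for such models. They replace the response by a truncated version of $g(Y)$, where $g$ is the link, and run forward least squares after a decorrelating transformation. Their motivating examples include quasi-likelihood models for counts with variance function $t+t^2/a$.

The conversion is attractive because every forward step then has a closed form. It also leaves much room for adjustment: one could change the transformation, learn it from the data, combine several, or reweight the observations. This paper asks what the best of these choices can achieve, and whether it matches a method that keeps the model nonlinear.

### 1.2 Main results and contributions

We observe $n$ independent copies of $(Y,\mathbf x)\in[0,\infty)\times\mathbb R^p$ with
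$$E(Y\mid\mathbf x)=\mu=\exp(\mathbf x^\top\boldsymbol\beta^*),\tag{1}$$
and seek $\mathcal S=\{j:\beta_j^*\ne0\}$. The predictors are Gaussian and well conditioned, $p=\lceil\exp(n^\alpha)\rceil$, and $\operatorname{Var}(Y\mid\mathbf x)=O(\mu+\mu^2)$. We take $|\mathcal S|=n^{o(1)}$, $\min_{j\in\mathcal S}|\beta^*_j|\ge n^{-\kappa}$ and $\operatorname{Var}(\mathbf x^\top\boldsymbol\beta^*)\le\varrho\log n$. The critical exponent is
$$
\kappa^*=\max_{1\le q\le2}(q-1)\Big(\frac{1-\alpha}{q}-\frac\varrho2\Big)=
\begin{cases}
(1-\alpha-\varrho)/2,&\varrho\le(1-\alpha)/2,\\[2pt]
\{\sqrt{2(1-\alpha)}-\sqrt\varrho\}^2/2,&(1-\alpha)/2\le\varrho\le2(1-\alpha),\\[2pt]
0,&\varrho\ge2(1-\alpha).
\end{cases}\tag{2}
$$

In this setting we make four contributions.

(i) For $\kappa>\kappa^*$, every *linearized* selector of size at most $p^{1-\nu}$ fails on a correctly specified quasi-likelihood model with independent predictors (Theorem 1). The class, defined in Section 2, allows arbitrary transformations of the response and arbitrary response-dependent weights.

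(ii) For $\kappa<\kappa^*$, DF with a winsorized response covers $\mathcal S$ in $O(|\mathcal S|\log n)$ steps (Theorem 2).

(iii) Over all selectors the critical exponent is $(1-\alpha)/2$, and a convex program attains it (Theorem 3). The gap between $\kappa^*$ and $(1-\alpha)/2$ is therefore the cost of the conversion itself.

(iv) With the log link, Proposition 1 and Theorem 1 of JMW can fail under their stated conditions, even with one active variable (Proposition 1 below).

### 1.3 Related literature

Suppose that the entire law of $Y$ given a Gaussian $\mathbf x$ depends only on $\mathbf x^\top\boldsymbol\beta^*$. Then least squares on any transformed response estimates a multiple of $\boldsymbol\beta^*$ (Brillinger, 1983; Li and Duan, 1989). Plan and Vershynin (2016) gave high-dimensional error bounds. Neykov, Liu and Cai (2016) proved support recovery at the optimal sample size for a class of such models, and allowed outcome transformations. These results use the single-index property, which moment assumptions do not imply. Cook and Li (2002) developed this distinction for dimension reduction.

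It is well known that least squares on $\log Y$ can be inconsistent under (1) (Manning and Mullahy, 2001; Santos Silva and Tenreyro, 2006). Cohn, Liu and Wardlaw (2022) showed that regressing $\log(1+Y)$ can give the wrong sign. Our Example 1 uses the same mechanism. These works treat particular transformations. We know of no earlier sharp sample-size bound over all transformations, which must balance the bias of a concave transformation against the variance of the untransformed response.

The closest lower bounds concern the inverse moments of $\mathbf x$ given $Y$. Lin, Li, Huang and Liu (2021) obtained minimax rates in terms of the size of $\operatorname{Var}\{E(\mathbf x\mid Y)\}$. Damian, Pillaud-Vivien, Lee and Bruna (2024) showed that the first nonvanishing inverse Hermite moment governs the statistical-query complexity of single-index models. We borrow the idea of hiding a variable by matching Gaussian moments; see also Diakonikolas, Kane and Stewart (2017). Here the prescribed mean forbids exact matching, and the problem is to find how nearly it can be achieved.

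Our upper bounds use established tools. These are truncation of the response (Goldstein, Minsker and Wei, 2018), trimming at an order statistic (Lugosi and Mendelson, 2021), geometric progress of forward selection (Das and Kempe, 2011), pseudo-likelihood (Gourieroux, Monfort and Trognon, 1984) and restricted strong convexity (Negahban et al., 2012).

### 1.4 Organization and notation

Section 2 defines the procedures and states the theorems. Section 3 gives the two examples, and Section 4 discusses the scope of the results. The Supplementary material contains the proofs.

Write $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top$, with columns $\mathbf X_j$, and put $\delta=(\log p)/n$. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and $E[Z;\mathcal E]$ for $E\{Z\,\mathbb I(\mathcal E)\}$. "With high probability" means with probability tending to one, uniformly over the laws considered.

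## 2 Methodology

Call a possibly randomized selector $\hat{\mathcal S}\subset\{1,\dots,p\}$ **linearized** if it depends on the data only through
$$
\mathcal T=\Big(Y_1,\dots,Y_n;\ \Big\{\sum_{i:Y_i=y}\mathbf x_i,\ \sum_{i:Y_i=y}\mathbf x_i\mathbf x_i^\top\Big\}_{y\ge0}\Big).
$$
This statistic determines $\sum_iw(Y_i)T(Y_i)\mathbf x_i$ and $\sum_iw(Y_i)\mathbf x_i\mathbf x_i^\top$ for all functions $T$ and $w$ at once. The class therefore contains marginal, forward and penalized least squares with any response transformation and any response-dependent weights. These may be chosen from $\mathcal T$, as in a Box–Cox fit. It also contains selectors based on sliced inverse means and covariances, provided ties are not split. For responses without ties the definition imposes no restriction, but our hard example is discrete.

### 2.1 Winsorized DF regression and a convex benchmark

Given a transformed response $\mathbf Y^*=(T(Y_1),\dots,T(Y_n))^\top$ and $\lambda_n\ge0$, DF forms
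$$\boldsymbol\Psi=(\mathbf X\mathbf X^\top/p+\lambda_n\mathbf I)^{-1/2},\qquad\mathbb X=\boldsymbol\Psi\mathbf X,\qquad\mathbb Y=\boldsymbol\Psi\mathbf Y^*.$$
Starting from $\hat{\mathcal S}_0=\emptyset$, step $k$ adds the column that most reduces the residual sum of squares. Denote the new set by $\hat{\mathcal S}_k$, the reduction by $\ell_k$, and the first $k$ with $\mathcal S\subset\hat{\mathcal S}_k$ by $k_0$. Adding $j$ to a set $\mathcal D$ gives the reduction $z_j(\mathcal D;\mathbb X^\top\mathbb X,\mathbb X^\top\mathbb Y)^2$, where
$$
z_j(\mathcal D;\boldsymbol\Gamma,\boldsymbol\gamma)=\frac{\gamma_j-\boldsymbol\Gamma_{j\mathcal D}\boldsymbol\Gamma_{\mathcal{DD}}^{-1}\boldsymbol\gamma_{\mathcal D}}{(\Gamma_{jj}-\boldsymbol\Gamma_{j\mathcal D}\boldsymbol\Gamma_{\mathcal{DD}}^{-1}\boldsymbol\Gamma_{\mathcal Dj})^{1/2}}.\tag{3}
$$
We have $\mathbf X^\top\boldsymbol\Psi^2=(\mathbf X^\top\mathbf X/p+\lambda_n\mathbf I)^{+}\mathbf X^\top$, where $+$ denotes the Moore–Penrose inverse. Hence the whole DF path, which has at most $n$ variables, is a linearized selector.

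> **Algorithm 1: Winsorized DF**
>
> 1. Put $m=\lceil\log p\rceil$. Let $Y_i^*$ be the smaller of $Y_i$ and the $(m+1)$th largest response, and let $\bar Y^*$ be the average of the $Y_i^*$.
> 2. Compute the DF path for $\mathbf Y^*$.
> 3. At the first $k$ with $\ell_k\le\|\boldsymbol\Psi\|_2^2(\bar Y^*)^2n^{1-\kappa-\kappa^*}$, return $\hat{\mathcal S}=\hat{\mathcal S}_{k-1}$.

Only the stopping step uses $\kappa$ and $\varrho$.

Our benchmark is a clipped negative binomial pseudo-likelihood. With $\omega(t)=e^t/(1+e^t)$, define
$$
\mathcal L(t,y)=\int_0^t\big[\omega(u)-\min\{y(1-\omega(u)),\delta^{-1/2}\}\big]du,
$$
$$
\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \frac1n\sum_{i=1}^n\mathcal L(\mathbf x_i^\top\boldsymbol\beta,Y_i)+\sqrt\delta\,(\log n)\|\boldsymbol\beta\|_1.\tag{4}
$$
The loss is convex and bounded below in $t$, so a minimizer exists.

### 2.2 Asymptotics of linearized screening

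Fix $0<\alpha<1$, $\kappa>0$, $\varrho>0$, $c_*\ge1$, $\phi\ge3/2$, and a sequence $2\le s_n=n^{o(1)}$. Let $p=\lceil\exp(n^\alpha)\rceil$. We use three conditions.

- $(B_1)$ $\mathbf x\sim N(\mathbf 0,\boldsymbol\Sigma)$, and the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/c_*,c_*]$.
- $(B_2)$ $Y\ge0$, model (1) holds, and $\operatorname{Var}(Y\mid\mathbf x)\le\phi(\mu+\mu^2)$.
- $(B_3)$ $1\le|\mathcal S|\le s_n$, $\min_{j\in\mathcal S}|\beta_j^*|\ge n^{-\kappa}$, and $\boldsymbol\beta^{*\top}\boldsymbol\Sigma\boldsymbol\beta^*\le\varrho\log n$.

Condition $(B_1)$ is the best-conditioned case, $\tau=0$, of JMW. Together with the small value of $s_n$, it isolates the effect of the conversion from that of collinearity. Condition $(B_2)$ includes Poisson, negative binomial and gamma responses with suitably bounded dispersion. It replaces JMW's Conditions $(A_4)$ and $(A_5)$(a), and does not require uniformly sub-exponential errors.

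**Theorem 1.** *Let $\kappa>\kappa^*$ and $0<\nu<1$. For all large $n$ there are laws $P_2,\dots,P_p$ satisfying $(B_1)$–$(B_3)$ with the following properties. Under $P_j$, $\boldsymbol\Sigma=\mathbf I$, $\mathcal S=\{1,j\}$, the response is integer valued and depends on $\mathbf x$ only through $(x_1,x_j)$, and*
$$\operatorname{Var}(Y\mid\mathbf x)=\tfrac32(\mu+\mu^2/6).$$
*Moreover,*
$$\sup_{\hat{\mathcal S}}\ \frac1{p-1}\sum_{j=2}^pP_j(\mathcal S\subset\hat{\mathcal S})\longrightarrow0,$$
*where the supremum is over all linearized selectors with $|\hat{\mathcal S}|\le p^{1-\nu}$.*

**Remark 1.** The selector may know everything about these laws except $j$, including the variance function. The noise is also moderate: every conditional moment of $Y/(1+\mu)$ is bounded uniformly in $\mathbf x$ and $n$. Since the full DF path misses $j$, no stopping rule can help, cross-validation included.

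**Theorem 2.** *Assume $(B_1)$–$(B_3)$ with $\kappa<\kappa^*$, and let $\lambda_n\ge0$ be arbitrary. With high probability, Algorithm 1 has $k_0\le C|\mathcal S|\log n$ and returns $\hat{\mathcal S}=\hat{\mathcal S}_{k_0}$.*

**Theorem 3.** *(a) Under $(B_1)$–$(B_3)$, with high probability $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\lesssim\sqrt{s_n\delta}$. If $\kappa<(1-\alpha)/2$, then $\{j:|\hat\beta_j|>n^{-\kappa}/2\}=\mathcal S$ with high probability.*

*(b) Let $\kappa>(1-\alpha)/2$ and $0<\nu<1$. For any selector with $|\hat{\mathcal S}|\le p^{1-\nu}$, the infimum of $P(\mathcal S\subset\hat{\mathcal S})$ over laws satisfying $(B_1)$–$(B_3)$ tends to zero.*

**Remark 2.** Put $b=n^{-\kappa}$ and $r^2=\varrho\log n$. At the level of exponents of $n$, the theorems give the following critical values of $n/\log p$.

| Selectors | $r^2\le2\log(1/b)$ | $r^2\ge2\log(1/b)$ |
|---|---|---|
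| Linearized | $b^{-2}e^{r^2}$ | $\exp[\{r+\sqrt{2\log(1/b)}\}^2/2]$ |
| Unrestricted | $b^{-2}$ | $b^{-2}$ |

A strong predictor thus masks a weak one from every linearized method, at a cost exponential in its squared coefficient.

**Remark 3.** Second moments cannot be replaced by third moments in Theorem 1. The vectors $\mathbf x_i$ are almost surely linearly independent, so $\sum_{i:Y_i=y}\mathbf x_i^{\otimes3}$ determines its summands (Kruskal, 1977). A selector with access to these tensors could compute (4).

## 3 Examples

The first example concerns the transformation that JMW propose for the log link, $Y^*=\log\max(Y,n^{-1/2})$.

**Example 1.** Let $2\kappa+\alpha<1/2$, $\mathbf x\sim N(\mathbf 0,\mathbf I)$, $b=n^{-\kappa}$ and $\mu=e^{bx_1}$. If $|bx_1|\le1/4$, let $Y=\mu\pm(\mu^2-1/2)^{1/2}$ with a fair independent sign. Otherwise let $Y=\mu$.

**Proposition 1.** *For any $\lambda_n\to0$, Example 1 satisfies Conditions $(A_1)$–$(A_5)$ of JMW with $\tau=0$. However, $E\{x_1(Y^*-bx_1)\}=-b\{1+o(1)\}$. Furthermore, if $k\log p=o(\sqrt n)$, then DF applied to $Y^*$ has $k_0>k$ with high probability.*

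Proposition 1 of JMW bounds this expectation by $Cn^{-1/2}\log^2n$, and their Theorem 1 asserts $k_0=O(n^{2\kappa})$. Both statements therefore fail in Example 1. The example has no bearing on their results for the identity link.

The second example defeats all transformations at once. Model (1) forces $E(x_jY)\ne0$, so the dependence on $x_j$ cannot be erased. We instead move it into the upper tail of $Y$, where there are few observations.

**Example 2.** Let $\kappa>\kappa^*$. Condition $(B_3)$ weakens as $\varrho$ grows, so we may assume $\varrho\le2(1-\alpha)$. Set
$$q=\min\{2,\sqrt{2(1-\alpha)/\varrho}\},\qquad b=n^{-\kappa},\qquad r^2=\varrho\log n-1.$$
Fix $j\ge2$. Take $\mathbf x\sim N(\mathbf 0,\mathbf I)$, $\beta_1^*=r$, $\beta_j^*=b$, and all other coefficients zero. With an independent $\xi\sim N(0,1)$, put
$$U=rx_1,\qquad\zeta=(x_j+\xi)/\sqrt2,\qquad D=\sqrt2\,b\zeta-b^2/2,\qquad M=e^{U+D}.$$
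Then $E(M\mid\mathbf x)=\mu$ and $E(M^2\mid\mathbf x)=e^{b^2}\mu^2$.

*Base law.* The response takes the values $y_0=0$ and $y_k=2^{k-1}$, $k\ge1$. A *move* fixes $0$ and sends $y_k$, $k\ge1$, to $y_{k-1}$ or $y_{k+1}$ with the probabilities that preserve the mean. For $t>0$, let $N_0$ be the mean-preserving random rounding of $t$ to its neighbours in $\{y_k\}$. Let $N_2$ result from two moves applied to $N_0$. Define
$$A_0(t)=EN_0^2,\quad A_2(t)=EN_2^2,\quad A(t)=\tfrac32t+\tfrac54e^{-b^2}t^2,\quad\theta=\frac{A-A_0}{A_2-A_0},$$
$$h_l(t)=\{1-\theta(t)\}P(N_0=y_l)+\theta(t)P(N_2=y_l).$$

*Correction.* For $k\ge1$ put
$$v_k=\log(3y_k/2),\qquad\pi_k=e^{-v_k^2/(2r^2)},\qquad J_k=[v_k-0.1,v_k+0.1]\times[-1,1],$$
and let $(v_0,\pi_0,J_0)=(v_1,\pi_1,J_1)$. Let $K$ be the largest index with $v_K\le qr^2$, and $\bar K$ the largest with $v_{\bar K}\le2r\sqrt{\log n}$. The inverse moments to be matched are those of
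$$F_{k,1}=\zeta,\qquad F_{k,2}=\zeta^2-1,\qquad F_{k,3}=(U-v_k)\zeta.$$
For $k\ge1$ let
$$\varphi_k(y)=(1-y/y_k)(1-y/y_{k+1})\,\mathbb I(y\le y_k),\qquad\Phi_k(t)=\sum_lh_l(t)\varphi_k(y_l).$$
Let $\sigma_k$ be the signed measure on $(y_{k-1},y_k,y_{k+1},y_{k+2})$ with masses $(3,-8,6,-1)/3$ if $k=1$, and $(8,-14,7,-1)/3$ if $k\ge2$. Writing $f$ for the density of $(U,\zeta)$, define
$$w_{k,a}=E\{F_{k,a}\Phi_k(M)\},\qquad\psi_k=-\frac{\mathbb I_{J_k}}{f}\sum_{a=1}^3\frac{w_{k,a}F_{k,a}}{\int_{J_k}F_{k,a}^2},$$
where the integral is with respect to Lebesgue measure. Finally, set
$$P(Y=y_l\mid\mathbf x,\xi)=h_l(M)+\sum_{k=1}^K\psi_k(U,\zeta)\,\sigma_k(y_l).\tag{5}$$

**Proposition 2.** *For large $n$, (5) defines a law $P_j$ with the following properties.*

*(i) $E(Y\mid\mathbf x)=\mu$, $\operatorname{Var}(Y\mid\mathbf x)=\frac32(\mu+\mu^2/6)$, and $Y\le\max(4,8M)$.*

*(ii) Let $e_l=\max_a|E[F_{l,a};Y=y_l]|$. Then $e_l=0$ for $l<K$, and*
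$$n\sum_{l\le\bar K}e_l^2/\pi_l\lesssim n^{\alpha-2(\kappa-\kappa^*)}.$$

*(iii) For $l\le\bar K$ and $a\le3$, $E[1+F_{l,a}^2;Y=y_l]\lesssim\pi_l$. On $J_l$ we have $f\ge c\pi_l/r$ and $P(Y=y_l\mid U,\zeta)\ge c$.*

## 4 Discussion

For the log link and the class $(B_1)$–$(B_3)$, the best conversion to least squares is, at the level of exponents, to leave the response alone except for its largest values. Even this choice loses a power of $n$ for every $\varrho>0$. Linearized methods must treat $Y$ as heavy tailed, although the predictors explain its tail. The program (4) avoids the loss because it scales each response by a function of its fitted mean.

Our results do not settle the boundary $\kappa=\kappa^*$, polynomially growing sparsity or condition numbers, or polynomial $p$. Nor do they determine the threshold within a fully specified family such as the Poisson. For variance bounds of order $\mu+\mu^\gamma$ with $\gamma<2$, large responses are relatively less noisy, and we expect a different threshold.

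## Supplementary material: proofs

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). Suppose that $Z_1,\dots,Z_n$ are independent copies of $Z$, with $E|Z|^l\le l!\,va^{l-2}/2$ for all integers $l\ge2$. Then $|\bar Z-EZ|\le\sqrt{2vt/n}+at/n$ with probability at least $1-2e^{-t}$.

### S1 Proof of Proposition 2

Put $\epsilon=\kappa-\kappa^*>0$. Checking the cases $q<2$ and $q=2$ in (2) gives
$$\kappa^*\ge(q-1)^2\varrho/2,\qquad1-\alpha+\varrho(1-2q+q^2/2)=2\kappa^*.\tag{6}$$
Also $K\to\infty$, $K+2\le\bar K=O(\log n)$, and $0<v_k\le Cr^2$ for $k\le\bar K$. The last bound gives $f\ge c\pi_k/r$ on $J_k$. Exponential tilting gives, for $0\le\vartheta\le C$ and $k\le\bar K$,
$$E\{(1+|U-v_k|)^2e^{\vartheta(U-v_k)}\}\lesssim\exp(\vartheta^2r^2/2-\vartheta v_k).\tag{7}$$
The right side equals $\pi_k$ when $\vartheta=v_k/r^2$.

**Step 1: the base law.** The functions $A_0$ and $A_2$ are linear between consecutive $y_k$. Direct calculation gives $A_0(t)\le\max(t,9t^2/8)$ and
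$$A_2(0)=0,\quad A_2(1)=3,\quad A_2(2)=28/3,\quad A_2(y_k)=9y_k^2/4\ \ (y_k\ge4).$$
Hence $A-A_0\ge c(t+t^2)$ and $A_2\le C(t+t^2)$. Also $A\le\frac{11}{12}A_2$ at every $y_k$, and therefore everywhere, since $A$ is convex. It follows that $c\le\theta\le11/12$ and $|t\theta'(t)|\le C$ almost everywhere.

Thus $(h_l(t))_l$ is a probability distribution with mean $t$ and second moment $A(t)$. It has three further properties.

- (a) $h_l(t)=0$ if $y_l>\max(4,8t)$ or $t>8\max(y_l,1)$.
- (b) $h_l$ is locally Lipschitz, with $|th_l'(t)|\le C\min(t,1)$.
- (c) If $k\ge1$ and $1.1y_k\le t\le1.9y_k$, then $h_l(t)\ge c$ for $k-1\le l\le k+2$.

Property (a) holds because only two moves are made. Property (b) follows from the bound on $\theta'$ and the rounding probabilities, noting that $P(N_0\ne0)=t$ for $t\le1$. For (c), $N_0$ equals each of $y_k,y_{k+1}$ with probability at least $0.1$. Two moves can take $y_{k+1}$ to $y_{k-1}$, and $y_k$ to $y_{k+2}$.

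**Step 2: the size of the correction.** We claim that
$$|t\Phi_k'(t)|\le C\min(t/y_k,1).\tag{8}$$
For $k=1$ this is (b), since $\Phi_1=h_0$. For $k\ge2$ and $t\le y_k/4$, property (a) confines the base law to $[0,y_{k+1}]$. At the points $y_l$ of that interval, $\varphi_k$ agrees with its defining quadratic. So
$$\Phi_k(t)=1-\frac{3t}{2y_k}+\frac{A(t)}{2y_k^2},$$
which gives (8). For $t>y_k/4$, apply (b) to the boundedly many nonzero terms.

Since $E(F_{k,a}\mid U)=0$, we have $w_{k,a}=E[F_{k,a}\{\Phi_k(M)-\Phi_k(e^U)\}]$. By (8), for every $\vartheta\in[0,1]$,
$$|\Phi_k(M)-\Phi_k(e^U)|\le C|D|e^{|D|}e^{\vartheta(U-v_k)}.$$
Now $|F_{k,a}|\le(1+\zeta^2)(1+|U-v_k|)$, the variables $U$ and $\zeta$ are independent, and $E\{(1+\zeta^2)|D|e^{C|D|}\}\le Cb$. Therefore (7) yields
$$|w_{k,a}|\lesssim b\exp(\vartheta^2r^2/2-\vartheta v_k),\qquad0\le\vartheta\le1.\tag{9}$$
Take $\vartheta=\min(v_k/r^2,1)$. For $k\le K$, (6) gives
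$$|w_{k,a}|\lesssim b\,\pi_k\exp\{(v_k-r^2)_+^2/(2r^2)\}\le b\,\pi_kn^{(q-1)^2\varrho/2}\le n^{-\epsilon}\pi_k.$$
Thus $\sup|\psi_k|\lesssim n^{-\epsilon}$.

The boxes $J_1,J_2,\dots$ are disjoint, and $M/y_k\in[1.1,1.9]$ on $J_k$ for large $n$. By (c), the probabilities in (5) are nonnegative, and the last assertion of (iii) holds.

Each $\sigma_k$ annihilates $1$, $y$ and $y^2$. So (5) sums to one, $E(Y\mid\mathbf x)=\mu$, and
$$E(Y^2\mid\mathbf x)=E\{A(M)\mid\mathbf x\}=\tfrac32\mu+\tfrac54\mu^2.$$
The correction adds no new support points, so (a) gives $Y\le\max(4,8M)$. This proves (i).

For the first assertion of (iii), suppose $y_l>4$. Then $\mathbb I(Y=y_l)\le(8M/y_l)^\vartheta$ with $\vartheta=v_l/r^2$, and (7) applies. If $y_l\le4$, the assertion is immediate because $\pi_l\ge c$.

**Step 3: moment matching.** We have $\int\varphi_l\,d\sigma_k=\mathbb I(k=l)$. Indeed, on the support of $\sigma_k$, the function $\varphi_l$ vanishes if $l<k$ and agrees with a quadratic if $l>k$. For $l=k$, only $y_{k-1}$ contributes, and its contribution is one.

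By symmetry, $F_{k,1},F_{k,2},F_{k,3}$ are orthogonal in $L^2(J_k)$. Hence $E(F_{k,a}\psi_k)=-w_{k,a}$, and
$$E\{F_{k,a}\varphi_k(Y)\}=w_{k,a}+E(F_{k,a}\psi_k)=0,\qquad1\le k\le K.$$
The span of $F_{k,1},F_{k,2},F_{k,3}$ does not depend on $k$. The functions $\varphi_1,\dots,\varphi_K$ are triangular on $\{y_l\}$ and span the indicators of $y_0,\dots,y_{K-1}$. Therefore $e_l=0$ for $l<K$.

Now let $K\le l\le\bar K$. Properties (a) and (b) give $|th_l'(t)|\le C(8t/y_l)^\vartheta$ with $\vartheta=v_l/r^2$. The argument for (9) then shows $|E\{F_{l,a}h_l(M)\}|\lesssim b\pi_l$.

The correction contributes to $e_l$ only when $l\le K+2$, and only through $K-2\le k\le K$. For these indices, $v_k$ and $v_l$ equal $qr^2+O(1)$. By (9) with $\vartheta=1$, the contribution is $\lesssim be^{r^2/2-qr^2}$, while $c\le\pi_le^{q^2r^2/2}\le C$. Consequently
$$n\sum_{l\le\bar K}\frac{e_l^2}{\pi_l}\lesssim nb^2\{e^{-q^2r^2/2}+e^{(1-2q+q^2/2)r^2}\}\le Cn^{1-2\kappa+\varrho(1-2q+q^2/2)}=Cn^{\alpha-2\epsilon},$$
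where the last equality is (6). $\square$

### S2 Proof of Theorem 1

Use the laws of Example 2. They satisfy $(B_1)$–$(B_3)$ by Proposition 2(i) and $r^2+b^2\le\varrho\log n$.

Let $I_l=\{i:Y_i=y_l\}$ and $n_l=|I_l|$. Let $\boldsymbol\Pi_l$ project $\mathbb R^{I_l}$ orthogonally onto the span of $\mathbf 1$ and $(U_i)_{i\in I_l}$. For $\mathbf z\in\mathbb R^n$ define
$$\Lambda(\mathbf z)=\sum_{l:n_l>0}\big\{\|\boldsymbol\Pi_l\mathbf z_{I_l}\|_2^2+(\|\mathbf z_{I_l}\|_2-\sqrt{n_l})^2\big\}.$$

**Step 1: $\Lambda(\boldsymbol\zeta)=o_P(n^\alpha)$ for $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)^\top$.** With high probability $\max_iU_i\le r\sqrt{3\log n}$ and $\max_iD_i\le1$. By Proposition 2(i), only indices $l\le\bar K$ then occur.

If $n\pi_l<\log^2n$, the $l$th summand is at most $2\|\boldsymbol\zeta_{I_l}\|_2^2+n_l$. Its expectation is $\lesssim1$ by Proposition 2(iii).

Suppose instead that $n\pi_l\ge\log^2n$. Consider the two parts of $J_l$ on which $U-v_l\le-0.05$ and $U-v_l\ge0.05$. For each part, the probability that an observation lies there and has $Y=y_l$ is at least $c\pi_l/r$. By Chernoff's inequality and a union bound, with high probability both parts contain at least $cn\pi_l/r$ members of $I_l$, for all such $l$. Then $n_l$ is at least $cn\pi_l/r$, and so is the smallest eigenvalue of the Gram matrix of $\mathbf 1$ and $(U_i-v_l)_{i\in I_l}$.

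Put $Z_{l,a}=\sum_{i\in I_l}F_{l,a}(U_i,\zeta_i)$. Since $(\|\boldsymbol\zeta_{I_l}\|_2-\sqrt{n_l})^2\le Z_{l,2}^2/n_l$, on this event the $l$th summand is at most
$$\frac{Cr}{n\pi_l}\sum_{a=1}^3Z_{l,a}^2,\qquad\text{where }EZ_{l,a}^2\lesssim n^2e_l^2+n\pi_l.$$
By Proposition 2(ii), the sum of all these bounds has expectation $\lesssim1+n^{\alpha-2\epsilon}$. Markov's inequality proves the claim.

Let $\boldsymbol\zeta'\sim N(\mathbf 0,\mathbf I_n)$ be independent of everything else. Each summand of $\Lambda(\boldsymbol\zeta')$ has conditional expectation at most $4$. Hence $\Lambda(\boldsymbol\zeta')=O_P(\log n)$.

**Step 2: a rotation.** Choose an orthogonal matrix $\mathbf O$, measurable with respect to $\mathcal G=\sigma(Y_1,\dots,Y_n,\mathbf X_1,\boldsymbol\zeta,\boldsymbol\zeta')$, that is block diagonal over the sets $I_l$. Its $l$th block fixes the range of $\boldsymbol\Pi_l$ pointwise, and aligns $(\mathbf I-\boldsymbol\Pi_l)\boldsymbol\zeta_{I_l}$ with $(\mathbf I-\boldsymbol\Pi_l)\boldsymbol\zeta'_{I_l}$. The triangle inequality gives
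$$d^2:=\|\mathbf O\boldsymbol\zeta-\boldsymbol\zeta'\|_2^2\le C\{\Lambda(\boldsymbol\zeta)+\Lambda(\boldsymbol\zeta')\}=o_P(\log p).$$
The law of $d$ does not depend on $j$.

Replacing $\mathbf X$ by $\mathbf{OX}$ changes neither $\mathcal T$ nor $\mathbf X_1$. Write $x_j=(\zeta+\eta)/\sqrt2$, where $\eta=(x_j-\xi)/\sqrt2$ is independent of $(Y,U,\zeta)$. Given $\mathcal G$, the $j$th column of $\mathbf{OX}$ therefore has law $N(\mathbf O\boldsymbol\zeta/\sqrt2,\mathbf I/2)$. The columns other than $1$ and $j$ are independent standard Gaussian vectors.

**Step 3: change of measure.** Replace the mean of the $j$th column by $\boldsymbol\zeta'/\sqrt2$. Unconditionally, this produces a sample from a law $Q$ under which $x_2,\dots,x_p$ are independent standard Gaussians, independent of $(Y,x_1)$. The law of $(Y,x_1)$ is unchanged, so $Q$ does not depend on $j$.

Given $\mathcal G$, the likelihood ratio between the two Gaussian laws has second moment $e^{d^2}$. The Cauchy–Schwarz and Jensen inequalities give
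$$P_j(j\in\hat{\mathcal S})\le P(d^2>\tfrac\nu2\log p)+p^{\nu/4}\,Q(j\in\hat{\mathcal S})^{1/2}.$$
Since $\sum_jQ(j\in\hat{\mathcal S})\le p^{1-\nu}$, the average of the right side over $j\ge2$ is at most $o(1)+\sqrt2\,p^{-\nu/4}$. This bound does not depend on the selector. $\square$

### S3 Proof of Theorem 2

**Step 1: the design.** Under $(B_1)$, with high probability,
$$\max_{j,k}|\mathbf X_j^\top\mathbf X_k/n-\Sigma_{jk}|\le C\sqrt\delta,\qquad\big\|\boldsymbol\Psi^2/\|\boldsymbol\Psi\|_2^2-\mathbf I\big\|_2\le p^{-1/3}.\tag{10}$$
The first bound follows from Bernstein's inequality. For the second, note that $\operatorname{tr}\boldsymbol\Sigma/p\ge1/c_*$, and that
$$E\|\mathbf X\mathbf X^\top/p-(\operatorname{tr}\boldsymbol\Sigma/p)\mathbf I\|_F^2\le2n^2c_*^2/p.$$
Markov's inequality then gives the bound for all $\lambda_n\ge0$ at once.

**Step 2: the winsorized covariances.** In this proof and the next, $r^2=\boldsymbol\beta^{*\top}\boldsymbol\Sigma\boldsymbol\beta^*$. Let $q\in(1,2]$ attain the maximum in (2). Put $\bar\mu=e^{r^2/2}$ and $H=e^{qr^2/2}$. Gaussian tilting gives $EY=\bar\mu$ and $E(\mathbf xY)=\bar\mu\boldsymbol\Sigma\boldsymbol\beta^*$.

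By $(B_2)$, $E(Y^q\mid\mathbf x)\le C(1+\mu^q)$. Tilting by $\mu^q$ shifts $x_j$ by $O(r)$, so
$$E(|x_j|^lY^q)\le C\,l!\{C(1+r)\}^lH^q,\qquad l=0,1,\dots.\tag{11}$$
Set $L=C_1H\delta^{-1/q}$, with $C_1\ge1$ large enough that $P(Y>L)\le\delta/2$. From (11),
$$E\{|x_j|(Y-L)_+\}\le C(1+r)L\delta,\qquad E|x_j\min(Y,L)|^l\le C\delta\,l!\{C(1+r)L\}^l\quad(l\ge2).$$
Bernstein's inequality with $t=2\log p$ shows that, with high probability, $n^{-1}\sum_ix_{ij}\min(Y_i,L)$ is within $C(1+r)L\delta$ of $E(x_jY)$ for every $j$.

With high probability at most $m$ responses exceed $L$. Then $Y_i^*$ and $\min(Y_i,L)$ differ for at most $m$ indices, each time by at most $L$. A union bound over signed Gaussian sums gives, with high probability,
$$\max_j\max_{|I|\le m}\sum_{i\in I}|x_{ij}|\le Cm\sqrt{\log n}.$$
Finally, $L\delta/\bar\mu=C_1e^{(q-1)r^2/2}\delta^{1-1/q}\le Cn^{-\kappa^*}$. Together these bounds give
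$$\|\mathbf X^\top\mathbf Y^*/(n\bar\mu)-\boldsymbol\Sigma\boldsymbol\beta^*\|_\infty\lesssim n^{-\kappa^*}.\tag{12}$$
The same argument with $x_j$ replaced by $1$ gives $\bar Y^*/\bar\mu=1+o(1)$.

**Step 3: the path.** Put
$$\boldsymbol\Gamma=\frac{\mathbb X^\top\mathbb X}{n\|\boldsymbol\Psi\|_2^2},\qquad\boldsymbol\gamma=\frac{\mathbb X^\top\mathbb Y}{n\|\boldsymbol\Psi\|_2^2\,\bar\mu}.$$
We have $\|\mathbf Y^*\|_2/\bar\mu\le n^C$ and $\sqrt\delta\le Cn^{-\kappa^*}$. By (10) and (12), the entries of $\boldsymbol\Gamma-\boldsymbol\Sigma$ and $\boldsymbol\gamma-\boldsymbol\Sigma\boldsymbol\beta^*$ are $\lesssim n^{-\kappa^*}$.

Write $\hat z_j(\mathcal D)$ and $z_j(\mathcal D)$ for (3) evaluated at $(\boldsymbol\Gamma,\boldsymbol\gamma)$ and $(\boldsymbol\Sigma,\boldsymbol\Sigma\boldsymbol\beta^*)$, respectively. Principal submatrices of $\boldsymbol\Sigma$ and their Schur complements have eigenvalues in $[1/c_*,c_*]$. Perturbing (3) therefore gives
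$$|\hat z_j(\mathcal D)-z_j(\mathcal D)|\le n^{-\kappa^*+o(1)}\quad\text{uniformly over }|\mathcal D|\le s_n\log^2n,\ j\notin\mathcal D.\tag{13}$$

Let $R(\mathcal D)=\operatorname{Var}(\mathbf x^\top\boldsymbol\beta^*\mid\mathbf x_{\mathcal D})$, so that $R(\mathcal D\cup\{j\})=R(\mathcal D)-z_j(\mathcal D)^2$. If $\mathcal U=\mathcal S\setminus\mathcal D$ is nonempty, then
$$c_*^{-1}\|\boldsymbol\beta^*_{\mathcal U}\|_2^2\le R(\mathcal D)=\sum_{j\in\mathcal U}\beta_j^*\operatorname{Cov}(x_j,\mathbf x^\top\boldsymbol\beta^*\mid\mathbf x_{\mathcal D})\le\sqrt{c_*|\mathcal S|}\,\|\boldsymbol\beta^*_{\mathcal U}\|_2\max_j|z_j(\mathcal D)|.$$
Hence
$$\max_jz_j(\mathcal D)^2\ge\frac{R(\mathcal D)}{c_*^2|\mathcal S|}\ge n^{-2\kappa-o(1)}.$$
Since $\kappa<\kappa^*$, (13) shows that the selected variable reduces $R$ by at least the fraction $1/(4c_*^2|\mathcal S|)$. But $R(\emptyset)\le\varrho\log n$, and $R\ge n^{-2\kappa}/c_*$ until $\mathcal S$ is covered. Thus $k_0\le C|\mathcal S|\log n$.

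The normalized reduction $\ell_k/(n\|\boldsymbol\Psi\|_2^2\bar\mu^2)$ is at least $n^{-2\kappa-o(1)}$ for $k\le k_0$. At $k=k_0+1$ every $z_j$ vanishes, so it is at most $n^{-2\kappa^*+o(1)}$. The normalized threshold $\{1+o(1)\}n^{-\kappa-\kappa^*}$ separates the two bounds. $\square$

### S4 Proof of Theorem 3

**Part (a).** Let $\mathcal L_n$ be the empirical loss in (4), and put $\lambda=\sqrt\delta\log n$ and $u=\mathbf x^\top\boldsymbol\beta^*$. The variable $W=Y/(1+\mu)$ satisfies $E(W\mid\mathbf x)=\omega(u)$ and $E(W^2\mid\mathbf x)\le C$.

The derivative $\dot{\mathcal L}=\omega(u)-\min(W,\delta^{-1/2})$ of the loss at $u$ therefore satisfies
$$|E(\dot{\mathcal L}\mid\mathbf x)|\le C\sqrt\delta,\qquad E|x_j\dot{\mathcal L}|^l\le C^ll!\,\delta^{-(l-2)/2}\quad(l\ge2).$$
Bernstein's inequality gives $\|\nabla\mathcal L_n(\boldsymbol\beta^*)\|_\infty\le C\sqrt\delta\le\lambda/2$ with high probability.

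Put $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, and suppose it is nonzero. The optimality condition gives
$$0\le\boldsymbol\Delta^\top\{\nabla\mathcal L_n(\hat{\boldsymbol\beta})-\nabla\mathcal L_n(\boldsymbol\beta^*)\}\le\tfrac\lambda2(3\|\boldsymbol\Delta_{\mathcal S}\|_1-\|\boldsymbol\Delta_{\mathcal S^c}\|_1).\tag{14}$$
Thus $\mathbf a=\boldsymbol\Delta/\|\boldsymbol\Delta\|_2$ has $\|\mathbf a\|_1\le4\sqrt{s_n}$.

The function $t\mapsto-\min\{y(1-\omega(t)),\delta^{-1/2}\}$ is nondecreasing. Also $\{\omega(u+h)-\omega(u)\}h\ge c|h|\min(|h|,1)$ for $|u|\le1$. The middle term of (14) is therefore at least
$$c\|\boldsymbol\Delta\|_2\min(\|\boldsymbol\Delta\|_2,1)\,G_n(\mathbf a),\qquad G_n(\mathbf a)=\frac1n\sum_{i=1}^n\mathbb I(|u_i|\le1)\min\{(\mathbf x_i^\top\mathbf a)^2,1\}.$$
For a fixed unit vector $\mathbf a$, we have $P(|u|\le1)\ge c/(1+r)$ and $P(|\mathbf x^\top\mathbf a|\le t)\le Ct$. Taking $t$ to be a small multiple of $1/(1+r)$ shows $EG_n(\mathbf a)\ge c(1+r)^{-3}$.

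The map $t\mapsto\min(t^2,1)$ is $2$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of $|G_n-EG_n|$ over $\|\mathbf a\|_1\le4\sqrt{s_n}$ by
$$C\sqrt{s_n}\;E\Big\|\frac1n\sum_i\varsigma_i\,\mathbb I(|u_i|\le1)\,\mathbf x_i\Big\|_\infty\le C\sqrt{s_n\delta},$$
where the $\varsigma_i$ are independent fair signs. This is $o\{(1+r)^{-3}\}$. By (14), with high probability,
$$\min(\|\boldsymbol\Delta\|_2,1)\le C(1+r)^3\lambda\sqrt{s_n}.$$
The right side tends to zero, which proves the error bound. Support recovery follows when $\kappa<(1-\alpha)/2$.

**Part (b).** Let $\mathbf x\sim N(\mathbf 0,\mathbf I)$ and $b=n^{-\kappa}$. Under $P_j$, let $Y$ be Poisson with mean $e^{bx_j}$. Under $Q$, let it be Poisson with mean one. Each $P_j$ satisfies $(B_1)$–$(B_3)$. The Kullback–Leibler divergence between the samples is
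$$nE(\mu\log\mu-\mu+1)\le Cnb^2=o(\log p).$$
Some $j$ has $Q(j\in\hat{\mathcal S})\le p^{-\nu}$. The data-processing inequality gives $P_j(j\in\hat{\mathcal S})\le(Cnb^2+\log2)/(\nu\log p)\to0$. $\square$

### S5 Proof of Proposition 1

The Gaussian design gives $(A_1)$, $(A_2)$ and $(A_5)$(b). Since $|Y-\mu|\le2$, Condition $(A_5)$(a) holds. With high probability $|bx_{i1}|\le1/4$ for all $i$, and then every $Y_i$ and $\mu_i$ lies in $[1/5,3]$. On that event truncation has no effect and the difference quotients of $\log$ are at most $5$, which gives $(A_4)$. Finally, $E(Y^*)^2=O(1)$ and $2\kappa+\alpha<1/2$ give $(A_3)$.

When $|bx_1|\le1/4$, the two possible responses have product $1/2$. Hence $E(Y^*\mid\mathbf x)=-\frac12\log2$ there, and
$$E[x_1Y^*;|bx_1|\le1/4]=0.$$
The complementary event contributes $O(e^{-cn^{2\kappa}})$ to $E(x_1Y^*)$. This proves the assertion about the expectation.

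Put $Z_j=\mathbf X_j^\top\mathbf Y^*/\sqrt n$. The preceding display gives $Z_1=O_P(1)$. Given $\mathbf Y^*$, the variables $Z_2,\dots,Z_p$ are independent centred Gaussians, whose common variance lies in $[c,C]$ with high probability. Hence, with high probability, $\max_j|Z_j|\le C\sqrt{\log p}$ and at least $n$ of the $|Z_j|$ exceed $c\sqrt{\log p}$.

Apply (10) in (3) with $|\mathcal D|\le k$. Since $k\sqrt\delta\to0$, the normalized Gram matrix of $\mathcal D$ has an inverse of norm at most $2$. The reduction from adding $j$, divided by $\|\boldsymbol\Psi\|_2^2$, is therefore
$$\{1+o(1)\}\{Z_j+O(k\log p/\sqrt n)+o(1)\}^2,$$
uniformly in $\mathcal D$ and $j$. Throughout the first $k$ steps this is $O_P(1)$ for $j=1$, and at least $c\log p$ for some unselected variable. Thus variable $1$ is not selected. $\square$
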